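# The Complexity of Box Constrained Variational Inequality Problems with Smooth Uniform P-Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Womersley proved that a damped Gauss–Newton method converges globally and superlinearly for box constrained variational inequality problems with uniform P-functions. We ask whether such a guarantee can be improved to a polynomial bound, as is possible for strongly monotone functions. We consider functions with Lipschitz Jacobians that are given by an evaluation circuit, and we measure conditioning and accuracy in bits. We prove that the problem is then equivalent to Sink-of-Verifiable-Line under deterministic polynomial time reductions, and hence is complete for the class PromiseUEOPL. The same holds for approximate minimization of the Sun–Womersley merit function for such $P_0$-functions on a cube. Thus neither problem has a polynomial time algorithm if subexponentially secure indistinguishability obfuscation and injective one-way functions exist. The construction also shows unconditionally that quantum algorithms need $2^n-1$ evaluations of the function and its Jacobian in dimension $n$, on instances with condition number $2^{O(n^4\log n)}$.

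**Key words.** variational inequality problems, box constraints, uniform P-functions, merit functions, total positivity, unique end of potential line

**AMS subject classifications.** 90C33, 90C60, 68Q17, 65H10

## 1. Introduction

Given a box $S\subseteq\mathbb R^n$ and a mapping $F:\mathbb R^n\to\mathbb R^n$, the problem VIP$(S,F)$ asks for a point $x^*\in S$ with

$$F(x^*)^T(y-x^*)\ge 0\quad\text{for all } y\in S. \tag{1.1}$$

Its solutions are the zeros of the residual $H(x):=x-\Pi_S[x-F(x)]$, where $\Pi_S$ is the projection onto $S$. We take $S=[-1,1]^n$ unless stated otherwise. The mapping $F$ is a *uniform P-function* with modulus $\mu>0$ if

$$\max_i\,(x_i-y_i)(F_i(x)-F_i(y))\ge\mu\|x-y\|^2\quad\text{for all }x,y\in\mathbb R^n. \tag{1.2}$$

Replacing the maximum by a sum gives strong monotonicity.

Sun and Womersley [19] constructed a continuously differentiable merit function $f$ for (1.1). By their Lemma 3.1 it satisfies

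$$\tfrac1{24}\|H(x)\|^2\le f(x)\le 12\|H(x)\|^2. \tag{1.3}$$

Their Gauss–Newton method for minimizing $f$ converges globally and superlinearly for every continuously differentiable uniform P-function [19, Corollary 7.3]. The comparable results for the D-gap function had assumed strong monotonicity. On a bounded box, their analysis also shows that all accumulation points are solutions when $F$ is a $P_0$-function.

This convergence theory makes no distinction between strongly monotone functions and uniform P-functions. For the former, cutting plane methods need a number of steps polynomial in the dimension and in the logarithms of the condition number and the accuracy [14, 15]. It is natural to ask whether any method achieves this for the latter. We determine the complexity of that task.

Consider continuously differentiable mappings normalized by

$$\|F(0)\|\le1,\qquad \|F'(x)\|\le 1,\qquad \|F'(x)-F'(y)\|\le\|x-y\|\quad\text{for all }x,y. \tag{1.4}$$

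A *$p$-bit evaluator* for $F$ is a Boolean circuit which, given $x\in2^{-p}\mathbb Z^n$ with $\|x\|_\infty\le 2^p$, returns a rational vector within distance $2^{-p}$ of $F(x)$.

**Problem UPVI.** The input consists of integers $n\ge 1$ and $b\ge n+10$ in unary, and a circuit. The circuit is promised to be a $40b$-bit evaluator for a mapping $F$ satisfying (1.4) and (1.2) with $\mu=2^{-b}$. Find a point within distance $2^{-b}$ of the solution of VIP$(S,F)$.

**Problem SVL** (Sink-of-Verifiable-Line; see [4]). The input consists of integers $T$ and $N=2^m$ in binary, a label $v_0$, and circuits Succ and Ver. It is promised that there are labels $v_0,\dots,v_T\in\{1,\dots,N\}$ with

$$\operatorname{Succ}(i,v_i)=v_{i+1}\quad(i<T),\qquad \operatorname{Ver}(i,v)=1\iff v=v_i\quad(i\le T).$$

Find $v_T$.

The index $i$ is often omitted from Succ. This makes no difference, since it can be stored in the label. SVL is complete for PromiseUEOPL, the promise version of the class Unique End of Potential Line, by the reductions in [4, 11, 7]. That class contains the P-matrix linear complementarity problem and the search for the sink of a unique sink orientation [7].

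**THEOREM 1.1.** *UPVI and SVL are equivalent under deterministic polynomial time many-one reductions. Hence UPVI is complete for PromiseUEOPL.*

SVL has no polynomial time algorithm if subexponentially secure indistinguishability obfuscation and injective one-way functions exist [4]. Under that assumption, therefore, no choice of merit function, direction or linesearch gives a polynomial time method for uniform P-functions.

The closest earlier work is that of Fearnley, Gordon, Mehta, and Savani [7]. They proved completeness for a discrete problem, One-Permutation Discrete Contraction, and left open the hardness of the P-matrix linear complementarity problem. Their discrete problem requires unique solvability along one nested chain of subsystems, whereas a P-function constrains all $2^n$ principal subsystems. We know of no earlier completeness result for nonlinear P-functions.

There are related results for order-preserving maps. Superpolynomial query lower bounds for Tarski fixed points appear in [6, 13], and cryptographic hardness is obtained in [1] by way of the discrete problem of [7]. Root finding under coordinatewise monotonicity conditions is studied in [10].

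Our hardness proof has two steps. We first build a smooth version of the pebbling construction of [2, 7], whose Jacobians factor as $LDU$ with bounded triangular factors and a nonnegative diagonal factor. We then show that a single explicit congruence turns all such matrices into $P_0$-matrices. The second step passes from one chain of subsystems to all of them.

Section 2 collects two estimates for uniform P-functions. Section 3 gives the congruence, and section 4 encodes a line as a smooth equation. Hardness is proved in section 5 and the converse reduction in section 6. Section 7 treats $P_0$-functions and quantum queries, and section 8 contains final remarks.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $W_{\mathcal J\mathcal K}$ for the submatrix of $W$ with rows $\mathcal J$ and columns $\mathcal K$. A $P_0$-matrix is a matrix with no negative principal minor. The integer nearest to $t$ is $\operatorname{round}(t)$, with ties broken upward.

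## 2. Some preliminaries

We use Hadamard's theorem [17] in the following form. If $E:\mathbb R^n\to\mathbb R^n$ is continuously differentiable and $\|E'(x)^{-1}\|\le M$ for all $x$, then $E$ is a bijection and $E^{-1}$ is $M$-Lipschitz.

Let $\mathcal D$ be the set of diagonal matrices with diagonal entries in $[0,1]$. The next two lemmas are quantitative forms of classical facts about P-functions [9, 16].

**LEMMA 2.1.** *Let $F$ satisfy (1.4), and let $\pi:\mathbb R\to\mathbb R$ be nondecreasing and 1-Lipschitz. Put $E(x):=x-\pi(x-F(x))$, with $\pi$ applied componentwise. Then $E$ is 2-Lipschitz. If $F$ also satisfies (1.2), then*

$$\|E(x)-E(y)\|\ge\mu\|x-y\|.$$

*Proof.* For some $\Lambda\in\mathcal D$,

$$E(x)-E(y)=(I-\Lambda)(x-y)+\Lambda(F(x)-F(y)),$$

which gives the Lipschitz bound. Let $x\neq y$, and let $i$ attain the maximum in (1.2). The numbers $x_i-y_i$ and $F_i(x)-F_i(y)$ have the same sign, and both have absolute value at most $\|x-y\|$. By (1.2), both have absolute value at least $\mu\|x-y\|$. So does every convex combination of them. □

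In particular, the solution $x^*$, which exists because $S$ is compact, is unique and satisfies

$$\mu\|x-x^*\|\le\|H(x)\|\le2\|x-x^*\|. \tag{2.1}$$

**LEMMA 2.2.** *Let $F$ be continuously differentiable with $\|F'(x)\|\le1$ for all $x$, and let $0<c\le1$. If $F'(x)-cI$ is a $P_0$-matrix for all $x$, then (1.2) holds with $\mu=(c/2)^{2n}/n$.*

*Proof.* Fix $\Lambda\in\mathcal D$. The Jacobian of $x\mapsto(I-\Lambda)x+\Lambda F(x)$ is

$$J=(I-\Lambda+c\Lambda)+\Lambda(F'(x)-cI).$$

The first summand is diagonal with entries at least $c$, and the second is a $P_0$-matrix. Expansion in principal minors gives $\det J\ge c^n$. Since $\|J\|\le2$, we have $\|J^{-1}\|\le(2/c)^n$. By Hadamard's theorem,

$$\|(I-\Lambda)(x-y)+\Lambda(F(x)-F(y))\|\ge(c/2)^n\|x-y\| \tag{2.2}$$

for all $x,y$ and all $\Lambda\in\mathcal D$.

Any two reals $\xi,\zeta$ have a convex combination whose square is at most $\max\{\xi\zeta,0\}$. Indeed, take zero if $\xi\zeta\le0$, and otherwise take the one of smaller absolute value. Given $x\ne y$, choose each entry of $\Lambda$ in this way. Squaring (2.2) then gives the result. □

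## 3. A congruence which produces $P_0$-matrices

For an integer $K\ge1$, define

$$Q:=2nK\,n^{n^2},\qquad A:=(i^{\,j-1})_{i,j=1}^n,\qquad \Theta:=\operatorname{diag}(Q^n,\dots,Q^2,Q),\qquad C:=\Theta A. \tag{3.1}$$

Scaling by rapidly decreasing diagonal entries is a device of Fisher and Fuller [8]. We combine it with the fact that every minor of the Vandermonde matrix $A$ is positive [18].

**THEOREM 3.1.** *Let $L$ be unit lower triangular and $U$ unit upper triangular, both with entries of absolute value at most $K$. Then $C^TLDUC$ is a $P_0$-matrix for every nonnegative diagonal matrix $D$. Moreover,*

$$\|C\|\le Q^{n+1},\qquad \|C^{-1}\|\le\frac1{2nK}. \tag{3.2}$$

*Proof.* We have $\|A\|\le n^n$, and every minor of $A$ is a positive integer. Hence every square submatrix of $A$ has smallest singular value at least $\gamma:=n^{n-n^2}$. These bounds give (3.2).

Put $\tilde L:=\Theta L\Theta^{-1}$ and $\tilde U:=\Theta^{-1}U\Theta$. Their off-diagonal entries are those of $L$ and $U$ multiplied by $Q^{-|i-j|}$. Thus both matrices are within distance $nK/Q$ of $I$. It follows that $X:=\tilde L^TA$ and $Y:=\tilde UA$ satisfy

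$$\|X-A\|\le\gamma/2,\qquad\|Y-A\|\le\gamma/2.$$

No square submatrix becomes singular on the segments from $A$ to $X$ and from $A$ to $Y$. So all minors of $X$ and $Y$ are positive.

With $\tilde D:=\Theta D\Theta$ we have $C^TLDUC=X^T\tilde DY$. For every index set $\mathcal J$, the Cauchy–Binet formula gives

$$\det(X^T\tilde DY)_{\mathcal J\mathcal J}=\sum_{|\mathcal K|=|\mathcal J|}\det X_{\mathcal K\mathcal J}\,\det\tilde D_{\mathcal K\mathcal K}\,\det Y_{\mathcal K\mathcal J}\ge0.\qquad\square$$

The matrix $C$ depends only on $n$ and $K$. It can therefore be applied to a nonlinear mapping whose factors $L$, $D$, $U$ vary from point to point.

## 4. Encoding a line

Fix an instance of SVL. By repeating its last label, we may assume that $T=2^n-1$. We construct a mapping $G:\mathbb R^n\to\mathbb R^n$ that vanishes at the point $z^*$ with

$$z_j^*:=v_{2^n-2^{j-1}},\quad j=1,\dots,n.$$

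Note that $z_1^*=v_T$.

The variable $z_j$ is meant to hold the label at the midpoint of a segment of length $2^j$. While $z_j$ is wrong, the lower variables work on the first half of the segment and thereby reveal its correct value. Once $z_j$ is right, they work on the second half. The difficulty is to make this switch smooth while keeping $G$ easy to evaluate.

**Cutoff functions.** Let $s(t):=6t^5-15t^4+10t^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Then $s$ is nondecreasing and $C^2$, with $|s'|\le2$ and $|s''|\le6$. For $j=1,\dots,n$, put

$$\chi_j(t):=s(4n-16n|t|-j),\qquad h_j(t):=s\big(\big|4n-16n|t|\big|-j\big).$$

These functions are $C^2$ and nonincreasing in $j$, and $0\le\chi_j\le h_j\le1$. The definitions give the following properties.

- **(C1)** $h_j$ vanishes near $\pm\frac14$, and $h_j(t)=1$ for $|t|\ge\frac38$.
- **(C2)** $\chi_j(t)=1$ for $|t|\le\frac18$, and $\chi_j(t)>0$ implies $|t|<\frac14$.
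- **(C3)** For $i<j$, $h_j(t)>0$ implies $h_i(t)=1$, and $\chi_j(t)>0$ implies $\chi_i(t)=1$.

We also use $\sigma(t):=\int_0^ts(2-|\tau|)\,d\tau$. This function is nondecreasing and $C^2$, equals $t$ on $[-1,1]$, and satisfies $|\sigma|\le\frac32$.

**The mapping.** Given $z\in\mathbb R^n$, set $a_n:=0$. For $j=n,\dots,1$, define

$$w_j:=v_{a_j+2^{j-1}},\qquad e_j:=z_j-w_j,\qquad a_{j-1}:=a_j+\beta_j2^{j-1}, \tag{4.1}$$

where $\beta_j:=1$ if $|e_j|<\frac14$ and $\beta_j:=0$ otherwise. Since $a_j\le2^n-2^j$, all indices are at most $T$. Then put

$$\alpha_j:=\prod_{l>j}h_j(e_l),\qquad t_j:=\alpha_jw_j,\qquad d_j:=z_j-t_j, \tag{4.2}$$

$$g_j:=\prod_{i<j}\chi_j(d_i),\qquad G_j(z):=g_j\,\sigma(d_j). \tag{4.3}$$

Empty products equal 1. From now on, $K:=48nN$.

**LEMMA 4.1.** *The mapping $G$ is $C^2$ and has the following properties.*

(i) *At every point, $G'=LDU$ with $L,D,U$ as in Theorem 3.1.*

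(ii) *$\|G'\|\le n^2K^2$, and $G'$ is Lipschitz with constant $2n^4K^4$.*

(iii) *$G(z)=z-z^*$ whenever $\|z-z^*\|_\infty\le\frac18$.*

*Proof.* The function $t_j$ depends only on $z_{j+1},\dots,z_n$. Fix $z$. If $|e_l|\ne\frac14$ for all $l>j$, downward induction shows that $w_n,\dots,w_j$ are constant near $z$. Locally, therefore,

$$t_j=w_j\prod_{l>j}h_j(z_l-w_l) \tag{4.4}$$

with constant labels. Otherwise, take the largest $l>j$ with $|e_l|=\frac14$. Then $w_l$ is locally constant, and $t_j$ vanishes near $z$ by (C1).

Thus $d$ is $C^2$, and hence so is $G$. The cutoffs have first derivatives bounded by $32n$ and second derivatives bounded by $1536n^2$. So the first and second partial derivatives of $d$ are bounded by $K$ and $K^2$, respectively. The same bounds hold for (4.3), regarded as a function of $d$.

(i) The matrix $U:=d'(z)$ is unit upper triangular. The matrix $\partial G/\partial d$ is lower triangular with diagonal entries $D_{jj}:=g_j\sigma'(d_j)\ge0$. Let $L$ be the unit lower triangular matrix with $L_{ji}:=\partial G_j/\partial d_i$ for $i<j$.

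Suppose that $L_{ji}\ne0$ for some $i<j$. The derivative of $\chi_j$ vanishes wherever $\chi_j$ does, so $\chi_j(d_l)>0$ for all $l<j$. By (C2) and (C3), $\sigma'(d_i)=1$ and $g_i=1$. Hence $D_{ii}=1$. In every case, then, $L_{ji}D_{ii}=L_{ji}$ for $i<j$. This shows that $\partial G/\partial d=LD$.

(ii) By the chain rule, the first and second partial derivatives of $G$ with respect to $z$ are bounded by $nK^2$ and $2n^2K^4$. The claimed bounds follow.

(iii) Downward induction gives $a_j=2^n-2^j$, $w_j=z_j^*$ and $\beta_j=1$. By (C2), all $\alpha_j$ equal 1, so $d=z-z^*$. By (C2) again, all $g_j$ equal 1. □

Definition (4.1) refers to labels that may lie exponentially far along the line. We now show that any label needed to evaluate $G$ is readily available. Call $w_j$ *visible* at $z$ if $w_j=\operatorname{round}(z_j)$. If $\beta_j=1$, then $w_j$ is visible. If $w_j$ is not visible, then $|e_j|\ge\frac12$.

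**LEMMA 4.2.** *Suppose that $g_j>0$, $\alpha_j>0$, and $w_j$ is not visible. Then the index $a_j+2^{j-1}-1$ is either zero or the index $a_l+2^{l-1}$ of a visible label $w_l$.*

*Proof.* First let $j=1$, so that the index in question is $a_1$. If $a_1\ne0$, let $l\ge2$ be least with $\beta_l=1$. Then $a_1=a_l+2^{l-1}$, and $w_l$ is visible.

Now let $j>1$. We prove by downward induction that

$$\alpha_i=1\quad\text{and}\quad\chi_j(e_i)>0,\qquad i=j-1,\dots,1. \tag{4.5}$$

Consider the factors $h_i(e_l)$ of $\alpha_i$.

- If $l>j$, then $h_j(e_l)>0$ because $\alpha_j>0$. So $h_i(e_l)=1$ by (C3).
- If $l=j$, then $|e_j|\ge\frac12$. So $h_i(e_j)=1$ by (C1).
- If $i<l<j$, then $h_j(e_l)\ge\chi_j(e_l)>0$ by induction. So $h_i(e_l)=1$ by (C3).

Hence $\alpha_i=1$ and $e_i=d_i$. Since $g_j>0$, we get $\chi_j(e_i)>0$, which proves (4.5).

By (C2), $\beta_i=1$ for all $i<j$, whereas $\beta_j=0$. Thus $w_1$ is visible, and its index is $a_1+1=a_j+2^{j-1}-1$. □

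**PROPOSITION 4.3.** *For rational $z$, both $G(z)$ and $G'(z)$ can be computed exactly in polynomial time, with at most $n$ calls to each of Ver and Succ. Ver is called only on rounded coordinates of $z$. Succ is called only on $v_0$ or on visible labels, with their indices.*

*Proof.* For $j=n,\dots,1$, test whether $w_j$ is visible by calling $\operatorname{Ver}(a_j+2^{j-1},\operatorname{round}(z_j))$. Integers outside $\{1,\dots,N\}$ are rejected. If $w_j$ is visible, we know $e_j$. If it is not, then $\beta_j=0$, and $h_i(e_j)=1$ and $h_i'(e_j)=0$ for all $i$. This pass determines all $a_j$, $\beta_j$, $\alpha_j$, $h_i(e_j)$ and $h_i'(e_j)$.

Next take $j=1,\dots,n$ in turn, and compute $g_j$ from $d_1,\dots,d_{j-1}$. There are three cases.

*Case 1: $g_j=0$.* Then $g_l=0$ for all $l\ge j$. These functions are nonnegative, so their gradients vanish at $z$ as well. Hence $G_l(z)=0$ and $G_l'(z)=0$ for all $l\ge j$, and we stop.

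*Case 2: $g_j>0$ and $\alpha_j=0$.* The nonnegative function $t_j$ vanishes at $z$, and therefore so does its gradient.

*Case 3: $g_j>0$ and $\alpha_j>0$.* Either $w_j$ is visible, or Lemma 4.2 supplies it with one call to Succ. By (C1), formula (4.4) applies and gives $t_j$ and its gradient.

In Cases 2 and 3 we obtain $d_j$, $G_j$ and their gradients. Once the integer labels are known, (4.2) and (4.3) are compositions of constant depth of piecewise polynomials of degree $O(n)$. So all numbers have polynomial length. □

## 5. Hardness

With $C$ and $Q$ from (3.1), define

$$F(x):=c\,\big(x+C^TG(Cx)\big),\qquad c:=Q^{-(3n+7)},\qquad b:=\big\lceil\log_2\big(n(2/c)^{2n}\big)\big\rceil. \tag{5.1}$$

Then $b\ge n+10$ and $b=O(n^2m+n^4\log 2n)$.

**THEOREM 5.1.** *The mapping (5.1) satisfies (1.4), and it satisfies (1.2) with $\mu=2^{-b}$. It has a zero $x^*$ with $\|x^*\|<1$, and*

$$\|x-x^*\|\le2^{-b}\quad\Longrightarrow\quad\operatorname{round}\big((Cx)_1\big)=v_T.$$

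*Consequently, SVL reduces to UPVI in polynomial time.*

*Proof.* Since $Q\ge2nK$, Lemma 4.1(ii) shows that $\|G'\|\le Q^2$ and that $G'$ is $Q^4$-Lipschitz. Also $\|G\|\le\frac32\sqrt n\le Q$. Together with $\|C\|\le Q^{n+1}$, these bounds give (1.4).

By Lemma 4.1(i) and Theorem 3.1,

$$F'(x)-cI=c\,C^TG'(Cx)C$$

is a $P_0$-matrix for every $x$. Lemma 2.2 now gives (1.2).

Let $W:=(CC^T)^{-1}$ and $\hat z:=(I+W)^{-1}z^*$. Since $W$ is symmetric positive definite, $\|\hat z\|\le\|z^*\|\le\sqrt nN$. By (3.2),

$$\|\hat z-z^*\|=\|W\hat z\|\le\frac{\sqrt nN}{(2nK)^2}\le\frac18.$$

Put $x^*:=C^{-1}\hat z$. Then $\|x^*\|\le\sqrt nN/(2nK)<1$, and Lemma 4.1(iii) gives

$$F(x^*)=c\,C^T(W\hat z+\hat z-z^*)=0.$$

So $x^*$ is the solution of VIP$(S,F)$. If $\|x-x^*\|\le2^{-b}\le c$, then

$$|(Cx)_1-v_T|\le\|Cx-z^*\|\le Q^{n+1}c+\tfrac18<\tfrac12.$$

Finally, $C$ and $c$ can be computed in polynomial time. By Proposition 4.3, we can construct a $p$-bit evaluator for $F$ in time polynomial in $p$ and the size of the SVL instance. □

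Since $x^*$ is a zero of $F$, the reduction works for every box containing $[-1,1]^n$. In particular, it applies to systems of equations and, after a translation, to nonlinear complementarity problems.

## 6. The converse reduction

We follow a continuation path, a familiar approach for uniform P-functions [12]. The obstacle is that a point on the path has many acceptable approximations, while Ver must accept exactly one. We select one by means of $n+1$ shifted grids, a device known from computational geometry [5].

Fix an instance of UPVI and put $\mu=2^{-b}$, so that $n\mu\le2^{-11}$. Let $\pi(t)$ be the average of $\Pi_{[-1,1]}$ over $[t-\mu^3,t+\mu^3]$. This function is piecewise quadratic with rational coefficients and satisfies

$$\pi(0)=0,\qquad 0\le\pi'\le1,\qquad |\pi-\Pi_{[-1,1]}|\le\mu^3.$$

Its derivative is Lipschitz with constant $\mu^{-3}/2$.

Put $E(x):=x-\pi(x-F(x))$. Then $\|E(0)\|\le1$, and $E'$ is Lipschitz with constant $2\mu^{-3}+1\le\mu^{-4}$. By Lemma 2.1, $\|E'(x)^{-1}\|\le1/\mu$ for all $x$, so $E$ is a bijection.

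Let $T:=\mu^{-11}$. For $0\le i\le T$, let $y^i$ be the zero of

$$E^i(x):=E(x)-(1-i/T)E(0).$$

Lemma 2.1 and (2.1) give

$$y^0=0,\qquad\|y^i\|\le1/\mu,\qquad\|y^{i+1}-y^i\|\le\mu^{10},\qquad\|y^T-x^*\|\le\sqrt n\mu^2\le\mu/2. \tag{6.1}$$

Put $\rho:=\mu^{10}$ and $\eta:=\mu^{11}$.

**LEMMA 6.1.** *There is a deterministic polynomial time procedure $R(i,q)$, defined for $q\in\eta\mathbb Z^n$, which either fails or returns a point $y$ with $\|y-y^i\|<\eta/2$. It does not fail if $\|q-y^i\|\le\mu^9$.*

*Proof.* At the points it accepts, the evaluator gives $E$ with error at most $\mu^{40}$, and an approximation $\tilde E^i$ of $E^i$ with error at most $2\mu^{40}$.

The procedure fails if $\|q\|>2/\mu$. Otherwise it forms the forward difference approximation $J$ of $E'(q)$ with step $\mu^{20}$. Each column has error at most $\mu^{16}/2+2\mu^{20}$. Hence $\|J-E'(q)\|\le\mu^{15}$ and $\|J^{-1}\|\le2/\mu$. Let $y$ be $q-J^{-1}\tilde E^i(q)$, rounded to $\mu^{40}\mathbb Z^n$. Return $y$ if $\|y\|\le2/\mu$ and $\|\tilde E^i(y)\|\le7\mu^{13}$, and fail otherwise.

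A returned point satisfies $\|E^i(y)\|\le8\mu^{13}$. By Lemma 2.1, $\|y-y^i\|\le8\mu^{12}<\eta/2$.

If $\|q-y^i\|\le\mu^9$, then $\|q\|\le2/\mu$ and

$$\|J(q-y^i)-\tilde E^i(q)\|\le\mu^{24}+\tfrac12\mu^{14}+2\mu^{40}\le\mu^{14}.$$

Thus $\|y-y^i\|\le3\mu^{13}$. Since $E$ is 2-Lipschitz, both tests are passed. □

For $k=0,\dots,n$, define the grid

$$\mathcal L_k:=\rho\mathbb Z^n+5k\eta(1,\dots,1)^T\subseteq\eta\mathbb Z^n.$$

Call a pair $(k,q)$ with $q\in\mathcal L_k$ *good for $i$* if $R(i,q)$ returns a point $y$ with $\|y-q\|_\infty\le\rho/2-\eta$. Since $R$ is deterministic, this property depends only on $i$, $k$ and $q$.

**LEMMA 6.2.** *For each $i$ there is a good pair, and there is at most one for each $k$. Given any rational $y'$ with $\|y'-y^i\|<\eta/2$, all pairs that are good for $i$ can be listed in polynomial time.*

*Proof.* If $(k,q)$ is good, then $\|y^i-q\|_\infty<\rho/2-\eta/2$. Hence $\|y'-q\|_\infty<\rho/2$, and $q$ is the unique point of $\mathcal L_k$ nearest to $y'$. This proves uniqueness. It also shows that the list is obtained by testing $n+1$ candidates.

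In each coordinate, the boundaries of the cells centered at the points of $\mathcal L_k$ lie at $\rho/2+5k\eta+\rho\mathbb Z$. Since $5(n+1)\eta\le\rho$, boundaries belonging to different $k$ are at least $5\eta$ apart. Each coordinate of $y^i$ is therefore within $2\eta$ of a boundary for at most one $k$.

There are $n$ coordinates and $n+1$ grids. So for some $k$ there is $q\in\mathcal L_k$ with $\|y^i-q\|_\infty<\rho/2-2\eta$. Then $\|y^i-q\|\le\sqrt n\rho/2\le\mu^9$, and Lemma 6.1 shows that $(k,q)$ is good. □

**THEOREM 6.3.** *UPVI reduces to SVL in polynomial time.*

*Proof.* Let $v_i=(k_i,q^i)$ be the pair that is good for $i$ and has the least $k$. It can be encoded with $O(nb)$ bits. By Lemma 6.2, any successful call $R(i,\cdot)$ allows us to compute $v_i$.

The label $v_0$ is computed from $R(0,0)$. By (6.1),

$$\|q^i-y^{i+1}\|\le\sqrt n\rho/2+\mu^{10}\le\mu^9.$$

So $R(i+1,q^i)$ succeeds, and this defines Succ.

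To evaluate $\operatorname{Ver}(i,(k,q))$, reject if the pair is malformed or $R(i,q)$ fails. Otherwise compute $v_i$ and compare it with $(k,q)$. This accepts $v_i$ and nothing else.

Finally, $\|q^T-x^*\|\le\mu^9+\mu/2\le\mu$, so the last label solves the instance. □

Theorems 5.1 and 6.3 together prove Theorem 1.1.

## 7. Two consequences

We first treat the larger class for which [19] proves global convergence on bounded boxes. Recall that $F$ is a *$P_0$-function* if for all $x\ne y$ there is an index $i$ with $x_i\ne y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$.

**COROLLARY 7.1.** *The following problem is also polynomial time equivalent to SVL. Given $n$ and $b\ge n+10$ in unary, and a $240nb$-bit evaluator for a $P_0$-function $F$ satisfying (1.4), find $x$ with $f(x)\le2^{-b}$. Here $f$ is the Sun–Womersley merit function for $S=[-1,1]^n$.*

*Proof.* For the mapping (5.1), the inequality $f(x)\le2^{-5b}$ implies $\|x-x^*\|\le2^{-b}$, by (1.3) and (2.1). Evaluators of any polynomial precision are available for this mapping, so the problem is as hard as SVL.

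Conversely, put $\varepsilon:=2^{-2b}$ and $F_\varepsilon(x):=(F(x)+\varepsilon x)/2$. This mapping satisfies (1.4). The Jacobians of $F$ are $P_0$-matrices [16]. By Lemma 2.2, $F_\varepsilon$ is therefore a uniform P-function with modulus

$$(\varepsilon/4)^{2n}/n\ge2^{-6nb}.$$

So $F_\varepsilon$ defines an instance of UPVI with parameter $6nb$. Its exact solution $x^\varepsilon$ satisfies $\|H(x^\varepsilon)\|\le\varepsilon\sqrt n$, where $H$ is the residual for $F$. Any valid output $x$ thus has

$$\|H(x)\|\le\varepsilon\sqrt n+2\cdot2^{-6nb}\le2^{-b}.$$

By (1.3), $f(x)\le2^{-b}$. Now apply Theorem 6.3. □

The second consequence needs no complexity assumption. A query returns $F(x)$ and $F'(x)$. A quantum algorithm may query in superposition over any finite set of rational points.

**COROLLARY 7.2.** *For each $n\ge2$ there is $b=O(n^4\log n)$ with the following property. Suppose that a quantum algorithm finds a point within $2^{-b}$ of the solution, with probability at least $1/2$, for every $F$ satisfying (1.4) and (1.2) with $\mu=2^{-b}$. Then it makes at least $2^n-1$ queries in the worst case.*

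*Proof.* We use the hybrid method of [3]. Let $T=2^n-1$, $N=2^{4n+10}$ and $v_0=1$. Choose $v_1,\dots,v_T$ independently and uniformly from $\{1,\dots,N\}$, and define $F$ by (5.1). The matrix $C$ does not depend on the labels.

For $k\ge1$, call $x$ *$k$-bad* if some rounded coordinate of $Cx$ belongs to $\{v_k,\dots,v_T\}$. A fixed $x$ is $k$-bad with probability at most $nT/N$.

Let $O_k$ be the oracle obtained from the procedure of Proposition 4.3 by making Ver reject all indices $i\ge k$, and by returning zero if a required label is unavailable. Succ is then called only at indices below $k$. So $O_k$ depends only on $v_0,\dots,v_k$. It agrees with the true oracle at every point that is not $k$-bad.

Suppose that the algorithm makes $r<T$ queries. Consider the modified run in which query $k$ is answered by $O_k$. Its state before that query is independent of $v_k,\dots,v_T$. The expected squared amplitude on $k$-bad points is therefore at most $nT/N$.

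Replacing the oracles one at a time shows that the expected distance between the final states of the true and modified runs is at most $2r\sqrt{nT/N}$. The output of the modified run is independent of $v_T$. By Theorem 5.1, a correct output determines $v_T$. So the average success probability of the true run is at most

$$\frac1N+4r\sqrt{\frac{nT}N}\le\frac1N+\frac18<\frac12,$$

a contradiction. □

## 8. Final remarks

The convergence theorem of [19] covers a class of problems that is, in the circuit model, exactly as hard as PromiseUEOPL. The difficulty of our instances is entirely global. The solution is interior, and near it the mapping (5.1) is affine with the symmetric positive definite Jacobian $c(I+C^TC)$. Adding nondegeneracy or strong monotonicity near the solution, without a bound on the size of the neighborhood, therefore does not remove the hardness.

The results have two limitations. First, the hard instances have exponentially small modulus and require polynomially many bits of accuracy, so we prove nothing about the case in which $1/\mu$ is polynomial in $n$. Second, the mappings have exponentially many polynomial pieces and are specified by circuits. Our argument does not decide whether hardness persists for polynomial mappings of fixed degree. In degree one, this is the question about P-matrix linear complementarity problems raised in [7].
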